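\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assum}[thm]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\id}{\mathrm{id}}

\title{Critical Horizons for the Backward Deep BSDE Method\\ with Superlinear Dissipative Drivers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The backward deep BSDE method simulates a backward stochastic differential equation (BSDE) from its terminal value and minimizes the variance of the resulting initial value. For Lipschitz drivers, this loss is known to bound the error [Gao, Gao, Hu and Zhu, arXiv:2210.04118; Hu and Zou, arXiv:2609.05434]. We show how far this property extends. We take a scalar BSDE with bounded data and an elliptic forward diffusion, and add to a Lipschitz driver a term $-y\ell(y)$, whose rate $\ell\ge0$ increases away from the origin. This term is discretized by an implicit or a truncated explicit Euler step. For even $\ell$, let $T_1=\liminf_{R\to\infty}\int_{\sqrt R}^R\ud y/(y\ell(y))$. We prove three results. 1.~If $T<T_1$, the loss bounds the error of the price. If $T>T_1$, there are ReLU networks with vanishing loss that return the price of any other bounded Lipschitz payoff. 2.~For $\ell(y)=\kappa\log(1+|y|)$, the critical horizon is $T_1=(\log2)/\kappa$. The loss bounds the error of the whole solution in $L^p$ if $1<p<2e^{-\kappa T}$, and not for any $p\ge1$ above $2e^{-\kappa T}$. 3.~For the Allen--Cahn equation, $T_1=0$. If the data are nonconstant with values in $[0,1]$, the step is implicit, and negative values are given a quintic penalty or floored at zero, then even global minimizers of the loss fail to converge to the true price, for every class of feedback controls containing the constants.
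\end{abstract}

\section{Introduction}\label{sec:intro}

High-dimensional pricing problems are often written as backward stochastic differential equations (BSDEs) and solved with neural networks \cite{EHJ}. Early exercise calls for a scheme that runs from maturity to the present. The backward deep BSDE method of Wang \emph{et al.}\ \cite{Wang} is such a scheme: it simulates $Y^\pi$ backward along each path and uses $\Var[Y_0^\pi]$ as its training loss. Gao, Gao, Hu and Zhu \cite{GGHZ} justified this loss by the {\it a posteriori} estimate
\begin{equation}\label{eq:GGHZ}
\sup_{t\le T}\E|Y_t-Y^\pi_{\pi(t)}|^2+\E\int_0^T|Z_t-Z^\pi_{\pi(t)}|^2\ud t\le C\big(h+\Var[Y_0^\pi]\big),
\end{equation}
where $h$ is the time step. They assume that the driver is Lipschitz, with constants that are small relative to the horizon $T$. Hu and Zou \cite{HZ} recently obtained estimates of this type without the smallness condition.

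However, the Lipschitz condition itself excludes standard test problems such as the Allen--Cahn equation, whose driver is $y-y^3$. One might expect this restriction to be technical, since the exact solution is bounded and dissipative terms do no harm in the usual estimates for BSDEs \cite{BDHPS}. For the variance loss, they do harm. Dissipation shrinks rare large errors before they reach time zero, and so hides them from the loss.

In this paper, we find the point at which the loss stops being informative. We consider scalar BSDEs with bounded data, an elliptic forward diffusion, and driver $f(t,x,y,z)-y\ell(y)$. Here $f$ is Lipschitz and $\ell\ge0$ increases away from the origin. Let $\Phi_t$ be the flow of $\dot y=-y\ell(y)$. An error of size $R$, made near maturity with probability $1/R$, can move the price by an amount of order one, while it adds only about $\Phi_T(R)^2/R$ to the loss. The relevant time is therefore the time that the flow needs to bring $R$ down to $\sqrt R$. For even $\ell$, it is
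$$T_1=\liminf_{R\to\infty}\int_{\sqrt R}^{R}\frac{\ud y}{y\,\ell(y)}.$$
We prove the following for implicit and truncated explicit discretizations of the term $y\ell(y)$.
\begin{enumerate}
\item If $T<T_1$, the loss bounds the price error for every adapted square-integrable control (Theorem~\ref{thm:price}). If $T>T_1$, networks with vanishing loss can return the price of any other bounded Lipschitz payoff (Theorem~\ref{thm:fail}). The threshold does not depend on $f$, the payoff or the dimension.
\item Under a mild regularity condition on $\ell$, there is a similar critical horizon $T_p$ for the error of $(Y,Z)$ in $L^p$, $1<p<2$ (Theorems~\ref{thm:Lp} and~\ref{thm:fail}). The estimate \eqref{eq:GGHZ} itself fails on every horizon as soon as the even rate $\ell$ is unbounded, however slowly it grows.
\end{enumerate}
For the Allen--Cahn equation with nonconstant data in $[0,1]$ we go further. If the step is implicit and negative values are given a quintic penalty or floored at zero, then \emph{no} sequence of global minimizers converges to the true price, in any class of feedback controls containing the constants (Theorem~\ref{thm:AC}).

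Section~\ref{sec:method} describes the scheme. Section~\ref{sec:analysis} proves the error estimates, and Section~\ref{sec:lower} proves the matching lower bounds. Section~\ref{sec:examples} treats logarithmic rates and the Allen--Cahn equation, and Section~\ref{sec:conclusion} lists what remains open.

\medskip
\noindent{\bf Related work}: The closest results are those of \cite{GGHZ,HZ}, both for globally Lipschitz drivers. Other nonlinear applications of the backward method appear in \cite{YHG}. The forward deep BSDE method is analyzed in \cite{HL}, and in \cite{JL,Zheng} for some non-Lipschitz coefficients. Its loss is measured at maturity, so the effect studied here does not arise. The use of implicit or truncated steps for drivers of polynomial growth follows \cite{LRS}.

Variance minimization was studied earlier for the dual of optimal stopping \cite{Rogers} by Schoenmakers, Zhang and Huang \cite{SZH}. They use a stopping argument to prove consistency under uniform integrability, and a two-point martingale with a rare large value to show that this condition cannot be dropped (Theorem~12 and Example~14 of the arXiv version). We build on both ideas. In their setting a maximum erases the large value completely. Here the driver only damps it, and the amount of damping produces the threshold. The doubly exponential Euler orbits used in Section~\ref{sec:examples} are familiar from \cite{HJK}.

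\section{The Backward Deep BSDE Method}\label{sec:method}

Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $(\cF_t)$. We study
\begin{equation}\label{eq:BSDE}
\begin{aligned}
X_t&=x+\int_0^tb(s,X_s)\ud s+\int_0^t\sigma(s,X_s)\ud W_s,\\
Y_t&=g(X_T)+\int_t^T\big[f(s,X_s,Y_s,Z_s)-F(Y_s)\big]\ud s-\int_t^TZ_s\ud W_s,\qquad F(y)=y\,\ell(y),
\end{aligned}
\end{equation}
with $X_t,Z_t\in\R^d$ and $Y_t\in\R$. A constant $\ell$ is the interest rate of linear option pricing. In general, $\ell$ is a discount rate that depends on the value of the position.

Let $h=T/n$, $t_i=ih$, $\Delta W_i=W_{t_{i+1}}-W_{t_i}$, and $\pi(t)=t_i$ on $[t_i,t_{i+1})$. On discrete processes we abbreviate the subscript $t_i$ to $i$. Let $X^\pi$ be the Euler scheme for $X$. A \emph{control} is a sequence of square-integrable $\cF_{t_i}$-measurable vectors $Z_i^\pi$. It is a \emph{feedback control} if $Z_i^\pi=\phi_i(X_i^\pi)$ for Borel functions $\phi_i$. Given a control, set
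\begin{equation}\label{eq:scheme}
Y_n^\pi=g(X_n^\pi),\qquad Y_i^\pi=G_i(Y_{i+1}^\pi)-Z_i^\pi\Delta W_i,\qquad G_i(y)=S(y)+hf\big(t_i,X_i^\pi,S(y),Z_i^\pi\big).
\end{equation}
The map $S$ is one Euler step for $\dot y=-F(y)$, of either of two kinds:
\begin{itemize}
\item \emph{implicit}: $S=(\id+hF)^{-1}$;
\item \emph{truncated explicit}: $S=\id-hF_h$, where $F_h(y)=y\,\ell((-R_h)\vee y\wedge R_h)$, and $R_h\to\infty$ slowly enough that $h\,\mathrm{Lip}(F_h)\to0$.
\end{itemize}
For $\ell=0$, this is exactly the scheme of \cite{GGHZ}. The method minimizes the loss
$$V=\Var[Y_0^\pi]$$
over feedback controls with $\phi_i$ in hypothesis spaces $\mathcal N_i$. It reports $\E Y_0^\pi$ as the price.

\section{Convergence Analysis}\label{sec:analysis}

We state the assumptions and three lemmas, and then bound the error of the price and of the whole solution.

\begin{assum}\label{as:main}
\begin{enumerate}
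\item The functions $b,\sigma,f,g$ are $K$-Lipschitz in $(x,y,z)$ and uniformly $\frac12$-H\"older in $t$. The functions $g$ and $f(\cdot,\cdot,0,0)$ are bounded.
\item The rate $\ell:\R\to[0,\infty)$ is locally Lipschitz, nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$.
\item The matrix $\sigma\sigma^{\mathrm T}$ is uniformly positive definite.
\end{enumerate}
\end{assum}

\begin{assum}\label{as:reg}
The rate $\ell$ is even and $C^1$ on $[0,\infty)$, and $(1+y)\ell'(y)\le K$ for $y\ge0$.
\end{assum}

Assumption~\ref{as:main} is in force throughout, although ellipticity is used only for the lower bounds. Assumption~\ref{as:reg} is needed only for Theorem~\ref{thm:Lp}. Since $yF(y)\ge0$, truncating $F$ and applying the comparison theorem shows that \eqref{eq:BSDE} has a unique solution with $Y$ bounded and $Z$ square integrable. Fix $M\ge\|Y\|_\infty$. Constants $c,C>0$ do not depend on $h$ or on the control. We always take $h$ below a threshold that does not depend on the control.

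For $1\le p<2$, define the \emph{critical horizons}
\begin{equation}\label{eq:Tp}
T_p^\pm=\liminf_{R\to\infty}\int_{R^{p/2}}^R\frac{\ud y}{y\,\ell(\pm y)}\in[0,\infty],
\end{equation}
and write $T_p$ when $\ell$ is even. The flow $\Phi_t$ of $\dot y=-F(y)$ is increasing, is $1$-Lipschitz and fixes $0$. The monotonicity of $\ell$ and comparison for ODEs give
\begin{equation}\label{eq:star}
|\Phi_t(\lambda y)|\le\lambda|\Phi_t(y)|\quad(\lambda\ge1),\qquad |\Phi_t(\lambda y)|\ge\lambda|\Phi_t(y)|\quad(0\le\lambda\le1).
\end{equation}

\begin{lem}\label{lem:flow}
Fix a sign and $1\le p<2$.
\begin{enumerate}[(a)]
\item If $t<T_p^\pm$, then $|\Phi_t(\pm R)|\ge R^{p/2}$ for all large $R$.
\item If $T>T_p^\pm$, then $\liminf_{R\to\infty}\Phi_T(\pm R)^2/R^p=0$. If $\ell(\pm y)\to\infty$ as $y\to\infty$, the same holds for $p=2$ and every $T>0$.
\item $T_p^\pm\ge(2/p-1)T_1^\pm$.
\end{enumerate}
\end{lem}

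\begin{proof}
Take the sign $+$. The integral in \eqref{eq:Tp} is the time that the flow needs to go from $R$ to $R^{p/2}$. This gives (a).

In (b), $\ell(y)\to\infty$ in both cases, and for some $\delta>0$ we have $\Phi_{T-\delta}(R)\le R^{p/2}$ along a sequence $R\to\infty$. Moreover $\Phi_\delta(y)=o(y)$, because $\Phi_\delta(y)\ge\epsilon y$ forces $\epsilon\le e^{-\delta\ell(\epsilon y)}$. Composing the two maps gives (b).

For (c), write $T_p^+=\liminf_{a\to\infty}\int_a^{2a/p}\ud s/\ell(e^s)$ and note that the integrand is nonincreasing.
\end{proof}

\begin{lem}\label{lem:S}
For both choices of $S$, the following hold with $F_h=(\id-S)/h$.
\begin{enumerate}[(a)]
\item $S$ is an increasing $1$-Lipschitz bijection with $S(0)=0$. In particular, $F_h$ is nondecreasing.
\item Fix $R$. For small $h$, $F_h$ is $C_R$-Lipschitz on $[-R,R]$, and there $|F_h-F|\le C_Rh$ and $|S-\Phi_h|\le C_Rh^2$.
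\item There is $h'$ with $h'/h\to1$ such that $|S(y)|\ge|\Phi_{h'}(y)|$ for all $y$.
\item Under Assumption~\ref{as:reg}, $S$ is odd, and $\mu(y)=S(y)/y$ satisfies $0\le-(\log\mu)'(y)\le2Kh/(1+y)$ for almost every $y>0$.
\end{enumerate}
\end{lem}

\begin{proof}
Parts (a) and (b) follow from the definitions, since $F$ is nondecreasing and $F_h=F\circ S$ for the implicit step.

For (c), let $y>0$. The interval $[S(y),y]$ has length $hF_h(y)$. On it, $F\ge F_h(y)$ for the implicit step, and $F\ge F_h\ge(1-h\,\mathrm{Lip}(F_h))F_h(y)$ for the explicit step. So the flow crosses it within time $h'=h$ or $h'=h/(1-h\,\mathrm{Lip}(F_h))$, respectively. The case $y<0$ is symmetric.

For the explicit step, (d) follows from $\mu(y)=1-h\ell(y\wedge R_h)\ge\frac12$. For the implicit step, let $z=S(y)$. Then $\mu(y)=1/(1+h\ell(z))$, $S'(y)\le\mu(y)$ and $\mu(y)(1+y)\le1+z$. Hence
$$0\le-(\log\mu)'(y)=h\ell'(z)S'(y)\mu(y)\le Kh/(1+y).\eqno\qedhere$$
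\end{proof}

We next derive a recursion for the error. Put
$$u_i=Y_i^\pi-Y_{t_i},\qquad\zeta_t=Z^\pi_{\pi(t)}-Z_t,\qquad N_t=\int_0^t\zeta_s\ud W_s,\qquad\chi=|u_0-\E u_0|,$$
so that $\E\chi^2=V$. Let $\Delta N_i=N_{t_{i+1}}-N_{t_i}$ and $H_i(v)=G_i(Y_{t_{i+1}}+v)-G_i(Y_{t_{i+1}})$. Subtracting \eqref{eq:BSDE} from \eqref{eq:scheme} gives
\begin{equation}\label{eq:rec}
u_i=H_i(u_{i+1})-\Delta N_i+\rho_i,
\end{equation}
where
$$\rho_i=\int_{t_i}^{t_{i+1}}\big[f(t_i,X_i^\pi,S(Y_{t_{i+1}}),Z_i^\pi)-f(s,X_s,Y_s,Z_s)-F_h(Y_{t_{i+1}})+F(Y_s)\big]\ud s.$$
By Lemma~\ref{lem:S}(b),
\begin{equation}\label{eq:rho}
|\rho_i|\le K\int_{t_i}^{t_{i+1}}|\zeta_s|\ud s+r_i,\qquad r_i=C\int_{t_i}^{t_{i+1}}\big(\sqrt h+|X_s-X_i^\pi|+|Y_s-Y_{t_{i+1}}|\big)\ud s.
\end{equation}
The Euler scheme has strong order $\frac12$, and $\E|Y_s-Y_{t_{i+1}}|^2\le Ch^2+C\E\int_{t_i}^{t_{i+1}}|Z_t|^2\ud t$ for $s\in[t_i,t_{i+1}]$. Therefore $\cR=|u_n|+\sum_ir_i$ satisfies $\E\cR^2\le Ch$.

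Set $\gamma=1+Kh$. The increments of $G_i$ lie between $1-Kh$ and $\gamma$ times those of $S$. Thus $H_i$ is an increasing $\gamma$-Lipschitz bijection with $H_i(0)=0$, and $H_i-\id$ is $C_Rh$-Lipschitz on $[-R,R]$. The random map $\Gamma_k=H_0\circ\dots\circ H_{k-1}$ carries an error from time $t_k$ to time $0$. It obeys deterministic bounds.

\begin{lem}\label{lem:Gamma}
\begin{enumerate}[(a)]
\item If $1\le p<2$ and $T<T_p^\pm$, then $|\Gamma_n(\pm v)|\ge c\min(v,v^{p/2})$ for all $v\ge0$.
\item There is $C$ such that, for every $R$ and all $h\le h_0(R)$, we have $|\Gamma_k(v)|\le C(1+|\Phi_{t_k}(v)|)$ for $|v|\le R$ and $k\le n$.
\end{enumerate}
\end{lem}

\begin{proof}
By symmetry, it suffices to treat positive arguments. Let $v\ge0$ and $|y|\le M$. Since $S(y+v)-S(y)=v-hF_h(y+v)+hF_h(y)$ and $F_h$ is nondecreasing,
$$S(v+M)-M-Ch\le S(y+v)-S(y)\le S(v-M)+M+Ch.$$
Consequently,
$$H_i(v)+M\ge(1-Kh)S(v+M)-Ch,\qquad H_i(v)-M\le\gamma S(v-M)+Ch.$$
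Iterate the first inequality, using Lemma~\ref{lem:S}(c), \eqref{eq:star} and the $1$-Lipschitz property of the flow. This gives
$$\Gamma_n(v)+M\ge(1-Kh)^n\Phi_{nh'}(v)-CT.$$
As $nh'\to T$, Lemma~\ref{lem:flow}(a) yields (a) for $v$ above a fixed $v_0$. For $v\le v_0$, all iterates lie in $[0,e^{KT}v_0]$, where $H_i(w)\ge(1-Ch)w$. Hence $\Gamma_n(v)\ge cv$.

For $v\le R$, all iterates lie in $[0,e^{KT}R]$. If $h\le h_0(R)$, Lemma~\ref{lem:S}(b) allows us to replace $S$ by $\Phi_h+h$ in the second inequality. Iteration then gives $\Gamma_k(v)-M\le\gamma^k(\Phi_{t_k}(v)+CT)$.
\end{proof}

Our first theorem bounds the error of the price. Overpricing is governed by the damping of negative values, and underpricing by the damping of positive values.

\begin{thm}\label{thm:price}
Let Assumption~\ref{as:main} hold. If $T<T_1^-$, then every control satisfies
$$\E Y_0^\pi-Y_0\le C\big(\sqrt h+\sqrt V+V\big).$$
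If $T<T_1^+$, the same bound holds for $Y_0-\E Y_0^\pi$.
\end{thm}

\begin{proof}
The second claim follows from the first by changing the signs of $Y$ and $Z$. For the first, assume that $a=\E u_0>0$. By Lemma~\ref{lem:flow}(c), we can choose $p\in(1,2)$ with $T<T_p^-$.

Let $\theta=K\zeta/|\zeta|$, with $0/0=0$. Let $\PP^\theta$ be the Girsanov measure under which $W^\theta=W-\int\theta\ud t$ is a Brownian motion. Every moment of its density is bounded independently of the control. Hence
$$L_t=a+\int_0^t\gamma^{\pi(s)/h}\zeta_s\ud W_s^\theta$$
is a continuous $\PP^\theta$-martingale. Let $A$ be the event that $L$ stays positive on $[0,T]$. Stopping $L$ at zero gives
\begin{equation}\label{eq:stop}
a=\E^\theta[L_T\mathbf 1_A].
\end{equation}

We now bound $L_T$ on $A$, path by path. Set $D_i=\gamma^{-i}L_{t_i}$ and $w_i=u_i-D_i$. Then
$$\gamma D_{i+1}=D_i+\Delta N_i-K\int_{t_i}^{t_{i+1}}|\zeta_s|\ud s.$$
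On $A$ we have $D_{i+1}\ge0$, so $H_i(u_{i+1})\le H_i(w_{i+1})+\gamma D_{i+1}$. With \eqref{eq:rec} and \eqref{eq:rho}, this gives
$$w_i\le H_i(w_{i+1})+r_i,\qquad w_n\le-D_n+|u_n|.$$
The maps $H_i$ are increasing and $\gamma$-Lipschitz, so $-\chi\le w_0\le\Gamma_n(-D_n)+e^{KT}\cR$. Put $\xi=\chi+e^{KT}\cR$. Then $|\Gamma_n(-D_n)|\le\xi$, and Lemma~\ref{lem:Gamma}(a) shows that $L_T\le C(\xi+\xi^{2/p})$ on $A$. By \eqref{eq:stop} and H\"older's inequality,
$$a\le C\|\xi+\xi^{2/p}\|_p\le C\big(\|\xi\|_2+\|\xi\|_2^{2/p}\big)\le C\big(\sqrt h+\sqrt V+V\big).\eqno\qedhere$$
\end{proof}

The second theorem concerns the whole solution.

\begin{thm}\label{thm:Lp}
Let Assumptions~\ref{as:main} and~\ref{as:reg} hold. Suppose that $1<p<2$ and $T<T_p$, or that $p=2$ and $\ell$ is bounded. Then every control satisfies
$$\E\max_{0\le i\le n}|Y_i^\pi-Y_{t_i}|^p+\E\Big(\int_0^T|Z^\pi_{\pi(t)}-Z_t|^2\ud t\Big)^{p/2}\le C\big[(h+V)^{p/2}+V\big].$$
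\end{thm}

\begin{proof}
\emph{Step 1: properties of $S$.} Write $P=S^{-1}$, and let $S^k$ and $P^k$ denote iterates. By Lemma~\ref{lem:S}(d), $yS'(y)/S(y)\in[1-2Kh,1]$. Hence, for $y>0$ and $\lambda\ge1$,
\begin{equation}\label{eq:elast}
S(\lambda y)\le\lambda S(y),\qquad P(\lambda y)\le\lambda^{1+Ch}P(y),\qquad P'\le e^{Ch}P(y)/y\ \text{ on }[-2y,2y].
\end{equation}
In particular, $P^k(\lambda y)\le\lambda^CP^k(y)$ for $k\le n$. We call this the doubling property. For $0\le s\le1$ we have $S(sy)\le s^{1-2Kh}S(y)\le(s+2Kh)S(y)$, and the last bound also holds for $s\ge1$. Taking $y$ to be the mean of a random variable $\xi\ge0$ gives
\begin{equation}\label{eq:Jensen}
\E S(\xi)\le(1+2Kh)S(\E\xi).
\end{equation}
The same holds for conditional expectations under any measure. Lemma~\ref{lem:S}(d) also gives $S'(y+v)=e^{O(h)}S'(v)$, uniformly in $|y|\le M$ and $v\in\R$. Therefore
\begin{equation}\label{eq:HS}
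H_i(v)-H_i(v')=e^{O(h)}\big(S(v)-S(v')\big)\quad\text{uniformly in }v,v'.
\end{equation}
Finally, $S^n(y)\ge\Phi_{nh'}(y)\ge c\min(y,y^{p/2})$ for $y\ge0$, by Lemma~\ref{lem:flow}(a) or by the boundedness of $\ell$. Thus
\begin{equation}\label{eq:Pn}
P^n(y)\le C(y+y^{2/p}).
\end{equation}

\emph{Step 2: an adapted comparison process.} Solve \eqref{eq:rec} forward in time from the mean:
$$\tilde u_0=\E u_0,\qquad\tilde u_{i+1}=H_i^{-1}(\tilde u_i+\Delta N_i-\rho_i),\qquad\Theta=\max_{0\le i\le n}P^{n-i}(|\tilde u_i|).$$
Unlike $u$, the process $\tilde u$ is adapted. Let $\Xi=|\tilde u_0|+\sum_i(|\Delta N_i|+|\rho_i|)\in L^2$. By \eqref{eq:HS} and doubling, $|\tilde u_i|\le C_nP^i(\Xi)$ with a constant depending on $n$. Hence $\Theta\in L^p$ by \eqref{eq:Pn}.

Choose $\epsilon_j\in\{\pm1\}$ to be the sign of $\tilde u_j$, with $\epsilon_j=1$ at zero. Define $\PP^\theta$ and $W^\theta$ as before, now with $\theta=K\epsilon_j\zeta/|\zeta|$ on $[t_j,t_{j+1})$. The recursion and \eqref{eq:rho} give
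$$|\tilde u_j|\le e^{Ch}S(|\tilde u_{j+1}|)-\epsilon_j\int_{t_j}^{t_{j+1}}\zeta_s\ud W_s^\theta+r_j.$$
For $j\ge i$, apply $\E_i^\theta=\E^\theta[\,\cdot\,|\cF_{t_i}]$ and \eqref{eq:Jensen}. Iterating over $j$, with \eqref{eq:elast} and the $1$-Lipschitz property of $S$, we get
$$|\tilde u_i|\le C\big[S^{n-i}(\E_i^\theta|\tilde u_n|)+\E_i^\theta\cR\big].$$
By doubling, $\Theta\le C\max_i\E_i^\theta|\tilde u_n|+CP^n(\max_i\E_i^\theta\cR)$. For each $q>1$, H\"older's inequality gives $\E_i^\theta|\xi|\le C_q\E[|\xi|^q|\cF_{t_i}]^{1/q}$. Taking $q<p$ and using Doob's inequality, we see that $\xi\mapsto\max_i\E_i^\theta|\xi|$ is bounded on $L^p(\PP)$ and on $L^2(\PP)$. With \eqref{eq:Pn}, this yields
\begin{equation}\label{eq:Theta}
\|\Theta\|_p\le C\|\tilde u_n\|_p+C\sqrt h.
\end{equation}

\emph{Step 3: the error in $Y$.} Let $e_i=|\tilde u_i-u_i|$, so that $e_0=\chi$. Both processes solve \eqref{eq:rec}, so \eqref{eq:HS} gives
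$$|S(\tilde u_{i+1})-S(u_{i+1})|\le e^{Ch}e_i.$$
For a constant $\Lambda$, put $B_i=P^i\big(\max\{S^n(\Theta),\Lambda\chi\}\big)$. Then $|\tilde u_i|\le B_i\le B_n=\max\{\Theta,P^n(\Lambda\chi)\}$. We claim that, for some $C_1$ and every $\Lambda\ge2e^{C_1T}$,
\begin{equation}\label{eq:e}
e_i\le e^{C_1t_i}B_i/\Lambda.
\end{equation}
If $B_0=0$, all $e_i$ vanish. Otherwise, \eqref{eq:e} holds at $i=0$. If it holds at $i$, then $S(\tilde u_{i+1})$ and $S(u_{i+1})$ both lie in $[-2B_i,2B_i]$. The last part of \eqref{eq:elast} then gives $e_{i+1}\le e^{C_1h}e_iB_{i+1}/B_i$, with $C_1$ independent of $\Lambda$. This proves the claim.

Insert $|\tilde u_n|\le e_n+\cR$ into \eqref{eq:Theta}, and fix $\Lambda$ large enough to absorb $\|\Theta\|_p$ on the left. Using \eqref{eq:Pn}, we obtain
\begin{equation}\label{eq:Bn}
\|B_n\|_p\le C\big(\sqrt h+\sqrt V+V^{1/p}\big).
\end{equation}
Since $\max_i|u_i|\le2B_n$, the estimate for $Y$ follows.

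\emph{Step 4: the error in $Z$.} The map $\id-S$ is nondecreasing. By \eqref{eq:HS}, it follows that
$$|\tilde u_{i+1}-H_i(\tilde u_{i+1})|\le B_{i+1}-B_i+ChB_n.$$
Summing the recursion for $\tilde u$ therefore gives
$$|N_{t_k}-N_{t_j}|\le CB_n+\cR+K\sqrt{t_k-t_j}\,I_{jk},\qquad I_{jk}=\Big(\int_{t_j}^{t_k}|\zeta_s|^2\ud s\Big)^{1/2}.$$
By the Burkholder--Davis--Gundy and Doob inequalities, $\|I_{jk}\|_p\le C_p\|N_{t_k}-N_{t_j}\|_p$. If $C_pK\sqrt{t_k-t_j}\le\frac12$, we conclude that $\|I_{jk}\|_p\le C\|B_n+\cR\|_p$. A bounded number of such intervals covers $[0,T]$, and \eqref{eq:Bn} completes the proof.
\end{proof}

\begin{rem}
For bounded $\ell$, the driver in Theorem~\ref{thm:Lp} is Lipschitz, and the case $p=2$ is essentially known from \cite{HZ}. We include it because Theorem~\ref{thm:fail}(b) shows that it admits no extension to unbounded even rates.
\end{rem}

\section{Lower Bounds}\label{sec:lower}

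We now show that the horizons of Section~\ref{sec:analysis} cannot be increased, for any choice of the data. We use three known facts.

\begin{prop}\label{prop:known}
Under Assumption~\ref{as:main}, the following hold.
\begin{enumerate}[(a)]
\item {\rm\cite[Theorem 2.3.1]{Nualart}} For $t<T$, the conditional law of $X_T$ given $\cF_t$ has a Lebesgue density.
\item {\rm\cite[Theorem 4.1]{EPQ}} If a BSDE has a Lipschitz driver that is a function of $(t,X_t,y,z)$, and its terminal value is a bounded Borel function of $X_T$, then its $Z$ component is a Borel function of $(t,X_t)$.
\item {\rm\cite[Theorem 1]{Hornik}} Networks with one hidden layer and a bounded nonconstant activation are dense in $L^2$ of any finite measure on $\R^d$. The activation $y^+-(y-1)^+$ shows that the same is true of ReLU networks.
\end{enumerate}
\end{prop}

\begin{thm}\label{thm:fail}
Let Assumption~\ref{as:main} hold.
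\begin{enumerate}[(a)]
\item Let $\hat g$ be bounded and Lipschitz, and let $(\hat Y,\hat Z)$ solve \eqref{eq:BSDE} with $\hat g$ in place of $g$. Suppose that $T>T_1^-$ and $\hat g\ge g$, or that $T>T_1^+$ and $\hat g\le g$, or that $\ell$ is even and $T>T_1$. Then there are ReLU feedback controls for which the scheme \eqref{eq:scheme}, run with the payoff $g$, satisfies
$$V\to0\quad\text{and}\quad\E Y_0^\pi\to\hat Y_0\qquad\text{as }n\to\infty.$$
\item Let $\ell$ be even. Suppose that $1\le p<2$ and $T>T_p$, or that $p=2$ and $\ell$ is unbounded. Then there are ReLU feedback controls with
$$V\to0\quad\text{and}\quad\E\Big(\int_0^T|Z^\pi_{\pi(t)}-Z_t|^2\ud t\Big)^{p/2}\to\infty.$$
\end{enumerate}
\end{thm}

If $\hat g-g$ is a nonzero constant, then $\hat Y_0\ne Y_0$ by strict comparison. So (a) rules out every bound on the price error that vanishes with $h$ and $V$. The proof rests on the next lemma: a rapidly oscillating feedback control can deliver, just before maturity, a centered jump with a prescribed law.

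\begin{lem}\label{lem:jump}
Let $\hat g$ be bounded and Lipschitz. Let $a:\R^d\to\R$ and $k:\R\to\R$ be bounded Borel functions, with $k$ of period $1$ and mean $\bar k$, and suppose that $g-\hat g=a\bar k$. Put
$$q=\int_0^1\mathbf 1_{\{k(s)\ne0\}}\ud s,\qquad\Psi=\sup_{x,s}|\Phi_T(a(x)k(s))|.$$
Then there are ReLU feedback controls such that, for $1\le p\le2$,
\begin{gather}
\limsup_{n\to\infty}\E|Y_0^\pi-\hat Y_0|^2\le Cq(1+\Psi^2),\label{eq:jump1}\\
\lim_{n\to\infty}\E\Big|\int_0^T(Z^\pi_{\pi(t)}-\hat Z_t)\ud W_t\Big|^p=\E|a(X_T)|^p\int_0^1|k(s)-\bar k|^p\ud s.\label{eq:jump2}
\end{gather}
The constant $C$ does not depend on $a$ or $k$.
\end{lem}

\begin{proof}
\emph{Step 1: the controls.} For $j\ge1$, let
$$v_j=a(X_T)k(jX_T^1),\qquad\eta_j=a(X_T)\bar k-v_j=\E\eta_j+\int_0^T\zeta_t^j\ud W_t,$$
where $X^1$ is the first coordinate of $X$. By the Riemann--Lebesgue lemma for periodic functions, $\int\varphi(x)k(jx^1)\ud x\to\bar k\int\varphi(x)\ud x$ for every $\varphi\in L^1(\R^d)$. Proposition~\ref{prop:known}(a) and bounded convergence give $\E[\eta_j|\cF_t]\to0$ in $L^2$ for each $t<T$. Hence $\E\eta_j\to0$, and there are times $s_j<T$ with $s_j\to T$ and $\E\int_0^{s_j}|\zeta_t^j|^2\ud t\to0$.

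By Proposition~\ref{prop:known}(b), $\hat Z_t+\zeta_t^j$ is a Borel function of $(t,X_t)$. Approximate it in $L^2(\ud t\times\ud\PP)$ by $\varphi(t,X_t)$, with $\varphi$ smooth and compactly supported. For such $\varphi$, the process $\varphi(\pi(t),X^\pi_{\pi(t)})$ converges to $\varphi(t,X_t)$ in the same norm. Then approximate each $\varphi(t_i,\cdot)$ by a network, using Proposition~\ref{prop:known}(c). If $j=j(n)\to\infty$ slowly enough, we obtain ReLU feedback controls with
$$\E\int_0^T|Z^\pi_{\pi(t)}-\hat Z_t-\zeta_t^j|^2\ud t\to0.$$

We now use the notation of Section~\ref{sec:analysis} with $(\hat Y,\hat Z)$ in place of $(Y,Z)$. Formulas \eqref{eq:rec} and \eqref{eq:rho} and Lemma~\ref{lem:Gamma} do not involve $u_n$, so they remain valid. Let $t_m=\pi(s_j)$. The following quantities tend to zero in $L^2$:
\begin{equation}\label{eq:small}
u_n-a(X_T)\bar k,\qquad N_T-\eta_j,\qquad\sup_{t\le t_m}|N_t|,\qquad\sum_i|\rho_i|.
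\end{equation}
For the last one, split $\int_0^T|\zeta_t|\ud t$ at $t_m$ and apply the Cauchy--Schwarz inequality to each part. The second limit, together with the Riemann--Lebesgue lemma for $|k-\bar k|^p$, proves \eqref{eq:jump2}.

\emph{Step 2: a uniform bound.} Let $N^*=\sup_{t\le T}|N_t|$. The $\eta_j$ are uniformly bounded, so $N^*$ is at most a constant plus a term that vanishes in $L^2$. Put $w_i=u_i-N_{t_i}-N^*$. Since $0\le N_{t_{i+1}}+N^*\le2N^*$, the recursion \eqref{eq:rec} gives
$$w_i\le\gamma w_{i+1}^++2KhN^*+|\rho_i|.$$
The same argument applies to $-u$. By Gronwall's inequality, $\max_i|u_i|\le C(|u_n|+N^*+\sum_i|\rho_i|)$. Thus $\max_i|u_i|^2$ is uniformly integrable. Moreover, with probability tending to one, all $u_i$ and $N_t$ lie in a fixed bounded interval, which may depend on $a$ and $k$.

\emph{Step 3: the limit.} On that event, $H_i-\id$ is $O(h)$-Lipschitz at all the arguments that occur. Summing \eqref{eq:rec} over $i\ge m$ and using \eqref{eq:small}, we get
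$$u_m=u_n-(N_T-N_{t_m})+O(T-t_m)+\sum_{i\ge m}\rho_i=v_j+o(1)$$
in probability. For $i<m$, the same recursion reads
$$u_i-N_{t_i}=H_i(u_{i+1}-N_{t_{i+1}})+O(h|N_{t_{i+1}}|)+\rho_i.$$
Hence $u_0-\Gamma_m(v_j)\to0$ in probability, and in $L^2$ by uniform integrability. Since $\Gamma_m(0)=0$ and $t_m\to T$, Lemma~\ref{lem:Gamma}(b) gives
$$|\Gamma_m(v_j)|\le C(1+\Psi+o(1))\,\mathbf 1_{\{k(jX_T^1)\ne0\}}.$$
The probability of the last event tends to $q$. This proves \eqref{eq:jump1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
For (a), take $a=g-\hat g$ and $k=R\,\mathbf 1_{[0,1/R)}$ on $[0,1)$, with $R\ge1$. By \eqref{eq:star}, the right side of \eqref{eq:jump1} is at most $C(1+\Phi_T(\pm R)^2)/R$. The sign is $-$ if $\hat g\ge g$ and $+$ if $\hat g\le g$, and it is immaterial if $\ell$ is even. By Lemma~\ref{lem:flow}(b), this bound tends to zero along a sequence $R\to\infty$. Letting $R$ move along that sequence slowly with $n$ gives $\E|Y_0^\pi-\hat Y_0|^2\to0$.

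For (b), take $\hat g=g$ and $a=1$. Let $k$ equal $R$ and $-R$ on subsets of $[0,1)$ of measure $q/2$ each, and zero elsewhere, where
$$q=\big[R^p(1+\Phi_T(R)^2)\big]^{-1/2}.$$
Along the sequence from Lemma~\ref{lem:flow}(b), $q(1+\Phi_T(R)^2)\to0$ and $qR^p\to\infty$. The same diagonal choice gives $V\to0$ and, by \eqref{eq:jump2}, $\E|N_T|^p\to\infty$. The Burkholder--Davis--Gundy inequality finishes the proof.
\end{proof}

\begin{rem}
With $\hat g=g$ and $k=0$, Lemma~\ref{lem:jump} shows that the infimum of the loss over all ReLU networks tends to zero on every horizon. So if $T<\min(T_1^-,T_1^+)$, networks whose loss is within $o(1)$ of this infimum give the correct limiting price, by Theorem~\ref{thm:price}.
\end{rem}

\section{Examples and Relations to Optimal Stopping}\label{sec:examples}

\subsection{Logarithmic Rates}

For $\ell(y)=\kappa\log(1+|y|)$ with $\kappa>0$, Assumption~\ref{as:reg} holds and
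$$T_p=\frac1\kappa\log\frac2p.$$
Thus the loss bounds the price error if $\kappa T<\log2$, and does not if $\kappa T>\log2$. A smallness condition, which is unnecessary for Lipschitz drivers, becomes necessary here. In the first case, the error of $(Y,Z)$ is controlled in $L^p$ for $1<p<2e^{-\kappa T}$, and not for $p>2e^{-\kappa T}$. No explosion is involved, since the flow exists globally in both directions of time. If $\ell(y)=o(\log|y|)$, all the horizons are infinite. If $\ell(y)/\log|y|\to\infty$, they are all zero.

\subsection{The Allen--Cahn Equation}

Let $X=x+\sqrt2W$, take the driver $y-y^3$, and let $g:\R^d\to[0,1]$ be Lipschitz and nonconstant. By comparison, $0\le Y\le1$ and $0<Y_0<1$. Here $\ell(y)=y^2$, so Theorem~\ref{thm:fail} applies on every horizon. That theorem produces controls with vanishing loss, but it does not say that their loss is minimal. We now show that exact minimization fails for two variants of the implicit scheme with $f(t,x,y,z)=y$.
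\begin{itemize}
\item \emph{Penalty.} Use \eqref{eq:scheme} with $F(y)=y^3+\min(y,0)^5$. Assumption~\ref{as:main} still holds.
\item \emph{Floor.} Use $F(y)=y^3$ and $Y_i^\pi=\max\{0,(1+h)S(Y_{i+1}^\pi)-Z_i^\pi\Delta W_i\}$. This is the optimal stopping step of \cite{Wang,GGHZ}, with exercise value zero at each date before $T$.
\end{itemize}
Since $Y\ge0$, neither modification changes the exact solution.

\begin{thm}\label{thm:AC}
Let $d\ge1$, $T>0$ and $y_\infty=(1-e^{-2T})^{-1/2}>1$. The following hold for both variants.
\begin{enumerate}[(a)]
\item For every $m>y_\infty$, there are constant functions $\phi_i$ with $\E|Y_0^\pi-m|^2\le Ce^{-cn}$.
\item There is $\nu=\nu(d)$ such that, for any feedback controls with $V\le h^\nu$, the prices $\E Y_0^\pi$ have no limit point in $(0,y_\infty)$.
\end{enumerate}
Consequently, if the spaces $\mathcal N_i$ contain the constants, then every sequence of controls from these spaces whose loss is within $h^\nu/2$ of the infimum satisfies
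$$\liminf_{n\to\infty}|\E Y_0^\pi-Y_0|\ge\min(Y_0,\,y_\infty-Y_0)>0.$$
\end{thm}

\begin{proof}
The last assertion follows from (a) and (b). We treat both variants through the recursion
$$y_n=g(X_T),\qquad y_i=G(y_{i+1})-Z_i^\pi\Delta W_i.$$
For the penalty, $G=(1+h)S$ and $Y_i^\pi=y_i$. For the floor, $G(y)=(1+h)S(y^+)$ and $Y_i^\pi=y_i^+$. In both cases, $G$ is nondecreasing and $2$-Lipschitz. On $[0,\infty)$, it is the inverse of
$$Q(y)=\alpha y+h\alpha^3y^3,\qquad\alpha=1/(1+h).$$
On the negative half-line, it satisfies
\begin{equation}\label{eq:neg}
0\le-G(-y)\le\min\{G(y),\,2(y/h)^{1/5}\},\qquad y\ge0.
\end{equation}
The map $Q$ is a consistent one-step method for $\dot\psi=\psi^3-\psi$. The solution with $\psi(0)=m>0$ is given by $\psi(t)^{-2}=1+(m^{-2}-1)e^{2t}$. It explodes before $T$ if $m>y_\infty$, and it stays in a compact subset of $(0,\infty)$ on $[0,T]$ if $m<y_\infty$.

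\medskip
\emph{Proof of (a).} Write the explosion time as $T-4\delta$, and let $B_i=Q^i(m)$ and $\beta_i=hB_i^2/2$. Fix $R\ge2$ with $4/R^2<\delta/2$. For small $h$, the orbit $B$ passes $R$ by time $T-4\delta$. From then on $\beta_{i+1}\ge\beta_i(1+\beta_i)^2$, because $Q(y)\ge y+hy^3/2$ for $y\ge2$. While $\beta_i\le1$, each step lowers $1/\beta_i$ by at least $\frac12$. So $\beta_i$ passes $1$ by time $T-3\delta$. One step later it exceeds $4$, and then it is at least cubed at each step. With $k=\lfloor\delta/h\rfloor$, we conclude that $\beta_i\ge e^n$ for $i\ge n-2k$ and large $n$.

Let $e_1,\dots,e_d$ be the coordinate vectors. Choose
$$Z_i^\pi=\frac{B_i}{n\sqrt h}\,e_1\quad(n-k\le i<n),\qquad Z_i^\pi=0\quad(i<n-k).$$
Then $w_i=y_i/B_i$ satisfies
$$w_i=A_i(w_{i+1})+\frac{\xi_i}n\mathbf 1_{\{i\ge n-k\}},\qquad A_i(w)=\frac{G(B_{i+1}w)}{B_i},$$
with independent standard normal variables $\xi_i$. On $[0,\infty)$, the map $A_i$ is the inverse of $v\mapsto\mu_iv+(1-\mu_i)v^3$, where $\mu_i=1/(1+h\alpha^2B_i^2)$. Hence $A_i(w)$ lies between $w$ and $1$ for $w\ge0$. By \eqref{eq:neg}, $|A_i(w)|\le\max(1,|w|)$ for all $w$. As $0\le w_n\le1$, it follows that $|w_i|\le1+\max_l|\xi_l|$.

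For $i\ge n-2k$, we have $\mu_i\le e^{-n}$ and $B_{i+1}\le2hB_i^3$. For large $n$, this gives
\begin{align}
A_i(w)&\ge-Cn^{1/5}B_i^{-2/5}\ge-1/n&&\text{if }w\ge-n,\label{eq:A1}\\
A_i(w)&\ge(2n)^{-1/3}\quad\text{and}\quad|\log A_i(w)|\le\tfrac12|\log w|&&\text{if }w\ge1/n.\label{eq:A2}
\end{align}
Here \eqref{eq:A1} comes from \eqref{eq:neg}. The last bound holds because $\log(\mu_iv+(1-\mu_i)v^3)$ has derivative at least $2$ with respect to $\log v$ on $v\ge1/n$.

Let $E$ be the event that $|\xi_i|\le\sqrt n$ for all $i$, and that $\xi_i\ge2$ for some $i\ge n-k$. Then $\PP(E^c)\le Ce^{-cn}$. On $E$, all $|w_i|\le n$, and \eqref{eq:A1} gives $w_i\ge1/n$ at such an index. This lower bound persists down to $i=n-k$, by \eqref{eq:A2} and $(2n)^{-1/3}-n^{-1/2}\ge1/n$. The next $k$ steps have no noise, so $|\log w_{n-2k}|\le2^{-k}\log n$. The remaining steps only move $w_i$ toward $1$. Thus $|y_0-m|\le C2^{-k}\log n$ on $E$. On $E^c$, use $|y_0-m|\le m(2+\max_l|\xi_l|)$ and the Cauchy--Schwarz inequality. Since $|Y_0^\pi-m|\le|y_0-m|$, this proves (a).

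\medskip
\emph{Proof of (b).} Suppose that $m_n=\E Y_0^\pi\to m\in(0,y_\infty)$ along a subsequence. We show that the controls must be negligible, which forces $g$ to be constant.

\emph{Step 1: perturbing the path.} Let $s=\sqrt h$ and $L=\lceil2d\sqrt{\log n}\,\rceil$. With probability tending to one, $|\Delta W_i|_1\le Ls$ for all $i$, where $|\cdot|_1$ is the sum of the absolute values of the coordinates.

A \emph{perturbation at $i$} adds $\pm(L+r)se_j$ to $W_{t_{i+1}}$ and, if $i\le n-2$, adds $se$ to $W_{t_{i+2}}$. Here $r\in\{0,1,2\}$, $1\le j\le d$ and $e\in\{0,e_1,\dots,e_d\}$. All other grid values of $W$ are unchanged. At most three increments are shifted. So the density of the perturbed law has second moment at most $\exp(3(L+3)^2)\le n^{C_d}$, where $C_d$ depends only on $d$.

Let $y'$ be the output of the recursion on a perturbed path. For large $n$, the events $\{|Y_0^\pi-m_n|>h^4\}$ and $\{|y_0-m_n|>h^4\}$ coincide. The Cauchy--Schwarz and Chebyshev inequalities therefore give
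$$\PP(|y_0'-m_n|>h^4)\le n^{C_d/2}h^{\nu/2-4}.$$
There are $O(n)$ perturbations. Fix $\nu>C_d+10$. With probability tending to one, the original path and all its perturbations then have initial values within $h^4$ of $m_n$. Fix a path with this property and with $\max_i|\Delta W_i|_1\le Ls$. The estimates below are uniform over such paths.

\emph{Step 2: one time step.} Let $\epsilon=\frac12\min_{[0,T]}\psi$. Suppose that $|y_l-\psi(t_l)|\le\epsilon$ for all $l\le i$. For a perturbation at $i$ and $l<i$, we have $G(y'_{l+1})-G(y_{l+1})=y_l'-y_l$. The map $G$ is monotone and has slope at least $1-Ch$ on bounded subsets of $[0,\infty)$. Induction on $l$ gives $|y_i'-y_i|\le Ch^4$.

Let $z=\phi_i(X_{t_i})$, choose $j$ maximizing $|z_j|$, and put $\tau=s|z_j|$. Then $|z\cdot\Delta W_i|\le L\tau$. Use the perturbations with this $j$ and with the sign of $z_j$. They satisfy
\begin{equation}\label{eq:pert}
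G(y'_{i+1})=v+r\tau+O(h^4),\qquad v=y_i+z\cdot\Delta W_i+L\tau\in[\epsilon,\,C+2L\tau].
\end{equation}
The right side is positive. Hence $y'_{i+1}=Q(v+r\tau)+O(\eta)$, where $\eta=h^4(1+L^2\tau^2)$.

Now let $i\le n-2$. Because the control is a feedback control, $U_e=G(y'_{i+2})$ does not depend on $r$. Likewise, the perturbed control $c_r$ at time $t_{i+1}$ does not depend on $e$. The recursion at $i+1$ becomes
$$Q(v+r\tau)=U_e-c_r\cdot\big(\Delta W_{i+1}+se\mp(L+r)se_j\big)+O(\eta).$$
Subtracting the case $e=0$ from the case $e=e_l$ gives $s\,c_r\cdot e_l=U_{e_l}-U_0+O(\eta)$. Thus $s|c_r-c_0|=O(\eta)$. Replacing $c_r$ by $c_0$, we see that $Q(v+r\tau)$ is affine in $r$ up to an error $O(L\eta)$. Its second difference in $r$ is $6h\alpha^3(v+\tau)\tau^2$. Therefore
$$h\tau^2\le CLh^4(1+L^2\tau^2).$$
For large $n$, it follows that $\tau^2\le CLh^3$, and so $|z\cdot\Delta W_i|\le C(Lh)^{3/2}=o(h)$.

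\emph{Step 3: conclusion.} We have shown that $y_{i+1}=Q(y_i+o(h))$ for $i\le n-2$, as long as $y$ has stayed within $\epsilon$ of $\psi$. Since $y_0\to m$, Gronwall's inequality closes the induction and gives $\max_{i\le n-1}|y_i-\psi(t_i)|\to0$.

At $i=n-1$, compare $r=0$ and $r=1$ in \eqref{eq:pert}. As $G\circ g$ is Lipschitz, we get $\tau\le Cs$. Hence $G(g(X_T))=y_{n-1}+O(Ls)\to\psi(T)$ in probability. But $G\to\id$ uniformly on $[0,1]$, so $g(X_T)=\psi(T)$ almost surely. This is impossible, since $g$ is continuous and nonconstant and $X_T$ has full support.
\end{proof}

\begin{rem}
The benchmark of \cite[Section~4.2]{EHJ} has $d=100$, $T=0.3$, $x=0$, $g(x)=1/(2+0.4|x|^2)$ and $Y_0\approx0.0528$. For both variants, every limiting price of global minimizers is at most $0$ or at least $y_\infty\approx1.489$. The constants $\phi_i$ in part (a) are doubly exponential in $n$. The theorem concerns the minimization problem with unrestricted weights, and makes no claim about the points that stochastic gradient descent reaches.
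\end{rem}

\section{Conclusion}\label{sec:conclusion}

For scalar BSDEs with bounded data and a dissipative term $-y\ell(y)$, we have identified the horizons up to which the variance loss of the backward deep BSDE method bounds the error. For the price, the critical horizon is the time that the dissipation needs to reduce a large value to its square root. For regular even rates, the exponent $\frac12$ is replaced by $\frac p2$ when the error of $(Y,Z)$ is measured in $L^p$. Two questions are left open. We have not decided the boundary cases $T=T_p^\pm$. We have also shown that exact minimizers fail only for the penalized and floored Allen--Cahn schemes. For even rates, including the unmodified Allen--Cahn equation, a vanishing loss does not imply convergence beyond the critical horizon, but we do not know whether exact minimizers over feedback controls converge there.

\begin{thebibliography}{99}
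\bibitem{BDHPS} P.~Briand, B.~Delyon, Y.~Hu, E.~Pardoux and L.~Stoica. $L^p$ solutions of backward stochastic differential equations. \emph{Stochastic Process. Appl.}, 108:109--129, 2003.
\bibitem{EHJ} W.~E, J.~Han and A.~Jentzen. Deep learning-based numerical methods for high-dimensional parabolic partial differential equations and backward stochastic differential equations. \emph{Commun. Math. Stat.}, 5:349--380, 2017.
\bibitem{EPQ} N.~El Karoui, S.~Peng and M.~C.~Quenez. Backward stochastic differential equations in finance. \emph{Math. Finance}, 7:1--71, 1997.
\bibitem{GGHZ} C.~Gao, S.~Gao, R.~Hu and Z.~Zhu. Convergence of the backward deep BSDE method with applications to optimal stopping problems. arXiv:2210.04118, 2022.
\bibitem{HL} J.~Han and J.~Long. Convergence of the deep BSDE method for coupled FBSDEs. \emph{Probab. Uncertain. Quant. Risk}, 5, 2020.
\bibitem{Hornik} K.~Hornik. Approximation capabilities of multilayer feedforward networks. \emph{Neural Networks}, 4:251--257, 1991.
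\bibitem{HZ} R.~Hu and Y.~Zou. Deep learning for reflected BSDEs: regularization and error analysis. arXiv:2609.05434, 2026.
\bibitem{HJK} M.~Hutzenthaler, A.~Jentzen and P.~E.~Kloeden. Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients. \emph{Proc. R. Soc. A}, 467:1563--1576, 2011.
\bibitem{JL} Y.~Jiang and J.~Li. Convergence of the deep BSDE method for FBSDEs with non-Lipschitz coefficients. arXiv:2101.01869, 2021.
\bibitem{LRS} A.~Lionnet, G.~dos Reis and L.~Szpruch. Time discretization of FBSDE with polynomial growth drivers and reaction--diffusion PDEs. \emph{Ann. Appl. Probab.}, 25:2563--2625, 2015.
\bibitem{Nualart} D.~Nualart. \emph{The Malliavin Calculus and Related Topics}. Springer, second edition, 2006.
\bibitem{Rogers} L.~C.~G.~Rogers. Monte Carlo valuation of American options. \emph{Math. Finance}, 12:271--286, 2002.
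\bibitem{SZH} J.~Schoenmakers, J.~Zhang and J.~Huang. Optimal dual martingales, their analysis, and application to new algorithms for Bermudan products. \emph{SIAM J. Financial Math.}, 4:86--116, 2013. arXiv:1111.6038.
\bibitem{Wang} H.~Wang, H.~Chen, A.~Sudjianto, R.~Liu and Q.~Shen. Deep learning-based BSDE solver for LIBOR market model with application to Bermudan swaption pricing and hedging. arXiv:1807.06622, 2018.
\bibitem{YHG} Y.~Yu, B.~Hientzsch and N.~Ganesan. Backward deep BSDE methods and applications to nonlinear problems. arXiv:2006.07635, 2020.
\bibitem{Zheng} X.~Zheng \emph{et al.} XNet-enhanced deep BSDE method and numerical analysis. arXiv:2502.06238, 2025.
\end{thebibliography}

\end{document}
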